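\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\OO}{\mathcal O}
\newcommand{\CC}{\mathcal C}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\qed}{${}$\hfill\rule{2mm}{2mm}\medskip}

\begin{document}
\title{A spectrum-adaptive procedure for optimal first-order methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal first-order methods summarize the curvature of a convex objective by one number, the Lipschitz constant $L$ of its gradient. Baes and B\"urgisser replaced this number by local estimates. Their best worst-case bound still has the order $\sqrt{LD/\epsilon}$, where $\epsilon$ is the accuracy and $D$ bounds the distance-generating function at a solution. We give a method, for an arbitrary norm and feasible set, in which a large local estimate is charged only to the direction where it was observed, and enters the convergence bound only through its logarithm.

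Suppose that the curvature is bounded by a matrix with eigenvalues $\lambda_i$, which the method does not know. The number of oracle calls is then of order at most $1+\inf_{\lambda>0}\{\sqrt{\lambda D/\epsilon}+\sum_i\ln_+(\lambda_i/\lambda)\}$. For a matrix of bounded trace, this lowers $\epsilon^{-1/2}$ to $\epsilon^{-1/3}$ in every dimension, with no logarithmic factor and no continuity assumption on the Hessian. On Euclidean balls, we prove for every matrix that no deterministic method does better by more than an absolute factor. These results count oracle calls: an iteration may require moments of an auxiliary log-concave distribution.
\end{abstract}

\section{Introduction}

Large convex problems are usually solved by methods that only ask for values and gradients of the objective. When the gradient is Lipschitz continuous with constant $L$, Nesterov's methods \cite{Nes83,Nes05} reach the accuracy $\epsilon$ after $\OO(\sqrt{LD/\epsilon})$ such requests, where $D$ measures the squared distance to a solution. In high-dimensional Euclidean spaces, no better bound can be expressed in these three parameters \cite{NY83}. Through smoothing techniques \cite{Nes05}, the same methods handle many structured nonsmooth problems.

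The constant $L$ describes the worst direction at the worst point, and much effort has gone into replacing it by something smaller. Backtracking \cite{Nes13} searches for a local constant at every step. Baes and B\"urgisser \cite{BB12} read a local constant $L_t$ from points that are already available. Their main estimate, Theorem 2.2 of \cite{BB12}, is Nesterov's bound with the last local constant in place of $L$, plus an error term that is linear in the differences $L_t-L_{t+1}$. It yields $\OO(LD/\epsilon)$ iterations on bounded sets, and $\OO(\sqrt{LD/\epsilon})$ iterations with a safeguard that uses $L$ and $D$. Later methods dispense with such a safeguard \cite{LL23,SM25,BK25}, store past gradients \cite{LG25}, or work with $p$-norms \cite{LZH26}. For Lipschitz gradients, their worst-case guarantees are of order $\sqrt{LD/\epsilon}$ at best.

Better guarantees are available when few directions are strongly curved. For quadratic functions, this is a classical property of conjugate gradients \cite{AL86}. For unconstrained problems with a Lipschitz continuous Hessian, Jiang and Mokhtari \cite{JM23} obtain the rate $\OO(\min\{T^{-2},\sqrt{n\ln T}\,T^{-5/2}\})$ after $T$ steps in dimension $n$, and Liu et al.\ \cite{LZX23} obtain rates that depend on Schatten norms of the individual Hessians. Mart\'inez-Rubio, Bullins, Guzm\'an and Molina \cite{MBGM26} get nearly optimal rates when the feasible set is an $\ell_p$-ball and smoothness is measured in a known, weaker $\ell_q$-norm.

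We keep the problem class of \cite{BB12} and replace the linear error term by a logarithmic one. When the upper bound inequality of an iteration fails, our method leaves its working constant unchanged and adds one direction to its norm. The convergence bound is then charged a multiple of $\ln(1+L_t)$, where $L_t$ is the local constant in the current norm. Unlike the error term of \cite{BB12}, these charges can be summed in advance to beat the classical rate. If one matrix $H$ with eigenvalues $\lambda_i$ bounds the curvature of the objective, the method needs
\begin{equation}\label{eq:intro}
\OO\Big(1+\inf_{\lambda>0}\Big\{\sqrt{\lambda D/\epsilon}+\sum_i\ln_+(\lambda_i/\lambda)\Big\}\Big)
\end{equation}
oracle calls, where $\ln_+:=\max\{\ln,0\}$. It never needs more than $\OO(1+\sqrt{LD/\epsilon})$. Its only parameters are $\epsilon$ and $D$, and the objective need not be twice differentiable. A bounded trace gives the rate $T^{-3}$, and a decay $\lambda_i=\OO(i^{-a})$ gives $T^{-2-a}$. We also show that (\ref{eq:intro}) is the exact order of the deterministic complexity on a Euclidean ball, for each $H$ separately. We are not aware of an earlier bound of this kind for nonquadratic functions.

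Several ingredients are borrowed. Failed tests are used to learn a preconditioner in \cite{KPSH23}. Closest to our use of them is the ``smooth until proven guilty'' procedure of Karmarkar, O'Carroll and Sidford \cite{KOS25} for bilinear games, in which every step either makes progress or identifies a rank-one part of the matrix. Our rank-one term is the positive term of the BFGS formula. Enlarging the norm also enlarges the distance to the solution, so learning the norm does not suffice. The new step is an estimate sequence that acts as Nesterov's in the original norm and as the center-of-gravity method \cite{Lev65,New65} in the learned directions, in such a way that the two costs add up.

The gain has a price. Once a test has failed, an iteration uses moments of a log-concave distribution whose dimension is the number of failures. These moments require no oracle call, and we assume that they are computed exactly, as is customary for the center-of-gravity method. Our absolute constants are also large. We therefore claim no improvement in running time and report no experiments.

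Section 2 presents the method, its complexity, and the matching lower bound. Section 3 applies it to smoothing techniques and to eigenvalue minimization. The two longer proofs are given in the appendices.

\section{A first-order method with directional Lipschitz estimates}

We first bound the error in terms of the local constants that the method observes. We then turn this bound into a worst-case guarantee and show that the guarantee is tight.

\subsection{General algorithm}

Our problem is
\begin{equation}\label{eq:problem}
f^*=\min_{x\in Q}f(x),
\end{equation}
where $Q\subseteq\R^n$ is closed and convex, $f:\R^n\to\R$ is convex and differentiable, and the minimum is attained at some $x^*$. We fix an arbitrary norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and reserve $|\cdot|$ for the Euclidean norm. For some unknown $L>0$,
\[\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|\qquad\forall\ x,y\in Q.\]
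An \emph{oracle call} returns $f(x)$ and $\nabla f(x)$. An \emph{$\epsilon$-solution} is a point $x\in Q$ with $f(x)-f^*\le\epsilon$. We are given a distance-generating function $d:Q\to\R$. It is continuous, strongly convex with modulus $1$ for $\|\cdot\|$, and has minimal value $0$, attained at $c(d)$. We are also given a number $D>0$ with $d(x^*)\le D$.

Fix two parameters $\lambda,\beta>0$. The learned directions are the columns of a matrix $W\in\R^{n\times m}$. They define the norm
\[\|v\|_W^2:=\lambda\|v\|^2+|W^\top v|^2,\]
whose dual norm is written $\|\cdot\|_{W,*}$. Let $F:Q\to\R$ be a continuous function such that $F-\lambda d$ is convex. For $\zeta\in\R^m$, put
\begin{equation}\label{eq:G}
G(\zeta):=\min_{x\in Q}\Big\{F(x)+\frac12|W^\top x-\zeta|^2\Big\},
\end{equation}
and let $x(\zeta)$ be the minimizer. We denote by $\pi(F,W)$ the probability distribution on $\R^m$ with density proportional to $e^{-G/\beta}$, and define
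\[
\psi(F,W):=-\beta\ln\Big((2\pi\beta)^{-m/2}\int_{\R^m}e^{-G(\zeta)/\beta}\,d\zeta\Big),
\qquad z(F,W):=\E\,x(\zeta)\in Q,
\]
where $\zeta$ has distribution $\pi(F,W)$. Appendix \ref{app:A} shows that these integrals converge. For $m=0$, the space $\R^m$ is one point of mass one, so $\psi$ and $z$ are the minimum and the minimizer of $F$. In general, inserting a fixed $x$ in (\ref{eq:G}) and evaluating a Gaussian integral gives
\begin{equation}\label{eq:psimin}
\psi(F,W)\le F(x)\qquad\forall\ x\in Q.
\end{equation}

Algorithm \ref{alg} uses the weights $\Gamma_k:=k(k+1)/1600$ and makes two oracle calls per iteration, at $x_t$ and $y_t$. The terms ``serious'' and ``null'' come from bundle methods. Until the first norm step, all steps are serious, and the algorithm is an ordinary accelerated scheme with two auxiliary minimizations per iteration.

\begin{algorithm}[t]
\caption{First-order method with directional Lipschitz estimates}\label{alg}
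\begin{algorithmic}[1]
\STATE Choose $T\ge1$, $\lambda>0$, and $\beta>0$.
\STATE Set $u_0=c(d)$, $F_0=\lambda d$, and $k_0=j_0=\chi_0=0$. Let $W_0$ have no column.
\FOR{$0\le t\le T-1$}
\STATE Write $k=k_t$, $W=W_t$, $\gamma=\Gamma_{k+1}-\Gamma_k$, and $\tau=\gamma/\Gamma_{k+1}=2/(k+2)$.
\STATE Set $z_t=z(F_t,W)$, $x_t=\tau z_t+(1-\tau)u_t$, and $\ell_t(x)=f(x_t)+\la\nabla f(x_t),x-x_t\ra$.
\STATE Compute $\hat x_t=\arg\min_{x\in Q}\{\gamma\ell_t(x)+\|x-z_t\|_W^2/128\}$.
\STATE Set $y_t=\tau\hat x_t+(1-\tau)u_t$. Let $u_{t+1}$ minimize $f$ over $\{u_t,y_t\}$.
\IF{$f(y_t)>\ell_t(y_t)+3\|y_t-x_t\|_W^2$}
\STATE \emph{Norm step.} Set $g_t=\nabla f(y_t)-\nabla f(x_t)$ and $w_t=g_t/\sqrt{\la g_t,y_t-x_t\ra}$.
\STATE Set $L_t=\|w_t\|_{W,*}^2$, $W_{t+1}=[W,w_t]$, and $\chi_{t+1}=\chi_t+\ln(1+L_t)$.
\ELSE
\STATE Set $h_t(x)=\gamma\ell_t(x)+\Gamma_kf(u_t)-\Gamma_{k+1}f(y_t)$ and $q_t=W^\top(z_t-\hat x_t)/64$.
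\STATE Let $s_t$ be the standard deviation of $\la q_t,\zeta\ra$ under $\pi(F_t,W)$.
\STATE \emph{Serious step}, if $s_t\le\beta/2$: set $F_{t+1}=F_t+h_t$ and $k_{t+1}=k_t+1$.
\STATE \emph{Null step}, if $s_t>\beta/2$: set $F_{t+1}=F_t+\max\{h_t,0\}$ and $j_{t+1}=j_t+1$.
\ENDIF
\STATE Those of $F,W,k,j,\chi$ that were not updated keep their values.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In a norm step, convexity gives
\[\la g_t,y_t-x_t\ra\ge f(y_t)-\ell_t(y_t)>3\|y_t-x_t\|_W^2.\]
Thus $w_t$ is well defined, and $L_t=\|g_t\|_{W,*}^2/\la g_t,y_t-x_t\ra$ is a secant estimate of the Lipschitz constant in the current norm. Since $\la w_t,y_t-x_t\ra^2=\la g_t,y_t-x_t\ra$, we have $L_t>3$. The number $m_t=t-k_t-j_t$ of norm steps therefore satisfies
\begin{equation}\label{eq:m}
m_t\ln4\le\chi_t.
\end{equation}

The analysis rests on the inequality
\begin{equation}
\psi(F_t,W_t)\ge\beta\Big(\frac{j_t}{200}-\frac{3k_t}{2}-\frac{\chi_t}{2}\Big).\tag{$\mathcal I_t$}
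\end{equation}
Its proof occupies Appendix \ref{app:A}.

\begin{thm}\label{thm:I}
Algorithm \ref{alg} satisfies $(\mathcal I_t)$ for all $0\le t\le T$.
\end{thm}

The next statement takes the place of Theorem 2.2 in \cite{BB12}. The local constants appear only through $\chi_T$, the sum of $\ln(1+L_t)$ over the norm steps.

\begin{thm}\label{thm:conv}
For all $T$, $\lambda$, and $\beta$,
\begin{equation}\label{eq:conv}
\Gamma_{k_T}\big(f(u_T)-f^*\big)\le\lambda d(x^*)+\beta\Big(2k_T+\chi_T-\frac{T}{200}\Big).
\end{equation}
In particular, let $N\ge1$ be an integer, $T=1000N$, and $\beta=\lambda D/N$. If $\chi_T\le2N$, then
\begin{equation}\label{eq:rate}
f(u_T)-f^*\le\frac{800\lambda D}{N^2}.
\end{equation}
\end{thm}

\pf We show by induction that
\begin{equation}\label{eq:Fstar}
F_t(x^*)\le\lambda d(x^*)-\Gamma_{k_t}\big(f(u_t)-f^*\big).
\end{equation}
This is an equality for $t=0$. A norm step preserves it because $f(u_{t+1})\le f(u_t)$. In the other steps, $\ell_t(x^*)\le f^*$ and (\ref{eq:Fstar}) give
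\[F_t(x^*)+h_t(x^*)\le\lambda d(x^*)-\Gamma_{k_t+1}\big(f(y_t)-f^*\big).\]
As $f(u_{t+1})\le f(y_t)$, this settles a serious step. In a null step, both $F_t(x^*)$ and $F_t(x^*)+h_t(x^*)$ are at most $\lambda d(x^*)-\Gamma_{k_t}(f(u_{t+1})-f^*)$, and so is their maximum.

We now combine (\ref{eq:Fstar}), (\ref{eq:psimin}), and $(\mathcal I_T)$. By (\ref{eq:m}), we have $j_T\ge T-k_T-\chi_T$, and (\ref{eq:conv}) follows. Under the additional assumptions, its right-hand side is at most $2\beta(k_T-N)$. Its left-hand side is nonnegative, so $k_T\ge N$ and
\[f(u_T)-f^*\le3200\beta\,\frac{k_T-N}{k_T^2}\le\frac{800\beta}{N}=\frac{800\lambda D}{N^2}.\]
\qed

\subsection{The worst-case complexity of the method}

We call a positive semidefinite matrix $H$ a \emph{curvature bound} for $f$ if $\frac12\la Hx,x\ra-f(x)$ is convex on an open convex set containing $Q$. For twice differentiable $f$, this means $\nabla^2f\preceq H$ on that set. Eigenvalues need a Euclidean reference, so let $B$ be any positive definite matrix with
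\[\la Bv,v\ra\le\|v\|^2\qquad\forall\ v\in\R^n.\]
The identity qualifies for the $1$-norm and for the Euclidean norm. Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $B^{-1}H$, and set
\[S(\lambda):=\sum_{i=1}^n\ln_+\frac{\lambda_i}{\lambda},\qquad
\CC(\epsilon):=\inf_{\lambda>0}\Big\{\sqrt{\lambda D/\epsilon}+S(\lambda)\Big\}.\]
The algorithm uses neither $H$ nor $B$. The results below hold for all admissible pairs at once.

\begin{lem}\label{lem:chi}
If $\lambda\ge L$, then $\chi_T=0$. For every $\lambda>0$, we have $\chi_T\le2S(\lambda)$.
\end{lem}

\pf If $\lambda\ge L$, then $f(y_t)-\ell_t(y_t)\le\frac L2\|y_t-x_t\|^2\le3\|y_t-x_t\|_W^2$, and no norm step occurs.

For the second claim, take $x,y\in Q$ and $g=\nabla f(y)-\nabla f(x)$. We first check that
\begin{equation}\label{eq:coco}
\la g,v\ra^2\le\la g,y-x\ra\,\la Hv,v\ra\qquad\forall\ v\in\R^n.
\end{equation}
If $f$ is twice continuously differentiable, then $g=\bar H(y-x)$, where the mean Hessian $\bar H$ on $[x,y]$ satisfies $0\preceq\bar H\preceq H$. The Cauchy--Schwarz inequality for $\bar H$ gives (\ref{eq:coco}). In general, convolve $f$ with a smooth probability density of small support. The Hessian of the result lies between $0$ and $H$ on $[x,y]$, and its gradient tends to $\nabla f$ as the support shrinks to the origin. This proves (\ref{eq:coco}).

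Renumber the columns of $W_T$ as $w_1,\dots,w_m$, with local constants $L_1,\dots,L_m$. By (\ref{eq:coco}), $w_iw_i^\top\preceq H$. Let $V_i:=\lambda B+\sum_{l\le i}w_lw_l^\top$. When $w_i$ is found, the squared current norm dominates the quadratic form of $V_{i-1}$. Hence
\[1+L_i\le1+\la V_{i-1}^{-1}w_i,w_i\ra=\frac{\det V_i}{\det V_{i-1}},\qquad\text{so}\qquad\chi_T\le\ln\frac{\det V_m}{\det V_0}.\]
Choose coordinates in which $\lambda B$ is the identity and $H$ is diagonal with entries $\lambda_i/\lambda$. Let $P$ be diagonal with entries $\max\{1,\lambda_i/\lambda\}$. Then $V_m\preceq P+\sum_iw_iw_i^\top$. Moreover, $w_iw_i^\top\preceq P$ gives $\la P^{-1}w_i,w_i\ra\le1$, so each rank-one term in this sum at most doubles the determinant. With (\ref{eq:m}), we conclude that
\[\chi_T\le\ln\det P+m\ln2\le S(\lambda)+\chi_T/2.\]
\qed

The parameter $\lambda$ can be selected in two ways.

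\medskip\noindent\textbf{Alternative 1: (known spectrum)} If $S$ is known, fix $N$, take any $\lambda$ with $S(\lambda)\le N$, and choose $T$ and $\beta$ as in Theorem \ref{thm:conv}. By Lemma \ref{lem:chi}, one run achieves (\ref{eq:rate}). This has the form of Nesterov's bound, but the constant $\lambda$ can be decreased as the budget grows.

\medskip\noindent\textbf{Alternative 2: (unknown spectrum)} The condition $\chi_T\le2N$ can be observed. Given $\epsilon>0$, run Algorithm \ref{alg} from scratch for $N=1,2,4,\dots$ with
\[T=1000N,\qquad\lambda=\frac{\epsilon N^2}{800D},\qquad\beta=\frac{\lambda D}{N}.\]
Return $u_T$ from the first run that ends with $\chi_T\le2N$.

\begin{thm}\label{thm:main}
Alternative 2 returns an $\epsilon$-solution of Problem (\ref{eq:problem}) after
\[\OO\Big(1+\min\big\{\sqrt{LD/\epsilon},\ \CC(\epsilon)\big\}\Big)\]
oracle calls, where the implied constant is absolute.
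\end{thm}

\pf The returned point is an $\epsilon$-solution by (\ref{eq:rate}). Fix $\lambda'>0$ and let
\[N':=\max\big\{1,\sqrt{800\lambda'D/\epsilon},S(\lambda')\big\}.\]
A run with $N\ge N'$ has $\lambda\ge\lambda'$, so $\chi_T\le2S(\lambda')\le2N$ by Lemma \ref{lem:chi}. The last run thus has $N<2N'$, and all runs together make at most $8000N'$ calls. By the first claim of Lemma \ref{lem:chi}, the same argument applies with $N':=\max\{1,\sqrt{800LD/\epsilon}\}$.
\qed

\begin{cor}\label{cor}
If $\lambda_i\le\Lambda i^{-a}$ for all $i$, where $a,\Lambda>0$, then
\[\CC(\epsilon)\le(1+a)\,(\Lambda D/\epsilon)^{1/(2+a)}.\]
In particular, Alternative 2 makes $\OO\big(1+(\Tr(B^{-1}H)D/\epsilon)^{1/3}\big)$ oracle calls.
\end{cor}

\pf Let $\theta:=(\Lambda D/\epsilon)^{1/(2+a)}$, $\lambda:=\Lambda\theta^{-a}$, and $r:=\lfloor\theta\rfloor$. Then $\sqrt{\lambda D/\epsilon}=\theta$ and $S(\lambda)\le a\ln(\theta^r/r!)\le a\theta$. The last claim follows from $\lambda_i\le\Tr(B^{-1}H)/i$.
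\qed

As an example, take the Euclidean norm and $f(x)=\frac1M\sum_{l=1}^M\varphi_l(\la a_l,x\ra)$, where $|a_l|\le1$ and each $\varphi_l$ is convex with a $1$-Lipschitz derivative. Logistic and Huber regression have this form. The matrix $\frac1M\sum_la_la_l^\top$ is a curvature bound of trace at most $1$, while $L$ can be as large as $1$. The guarantee $\OO(1+(D/\epsilon)^{1/2})$ thus becomes $\OO(1+(D/\epsilon)^{1/3})$, whatever $n$, $M$, and $Q$ are.

Large outlying eigenvalues are also cheap. If $\lambda_{r+1}>0$, the choice $\lambda=\lambda_{r+1}$ gives
\[\CC(\epsilon)\le\sqrt{\lambda_{r+1}D/\epsilon}+r\ln(\lambda_1/\lambda_{r+1}).\]

\subsection{The optimality of the method for every spectrum}

The following lower bound applies even to methods that know $H$ and call the oracle outside $Q$. We prove it in Appendix \ref{app:B}.

\begin{thm}\label{thm:lower}
Let $\|\cdot\|=|\cdot|$, $Q=\{x:|x|\le R\}$, $d(x)=|x|^2/2$, $D=R^2/2$, and $B=I$. Fix a nonzero matrix $H\succeq0$ and $\epsilon>0$. Suppose that a deterministic method returns an $\epsilon$-solution after at most $N-1$ oracle calls for every convex differentiable $f$ with curvature bound $H$. Then $N\ge\CC(\epsilon)/9$.
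\end{thm}

By Theorems \ref{thm:main} and \ref{thm:lower}, the smallest such $N$ lies between two absolute multiples of $1+\CC(\epsilon)$, for all $n$, $H$, $R$, and $\epsilon$. Knowing $H$ therefore improves this number by at most a constant factor.

\section{An application in smoothing techniques}

\subsection{Smoothing a structured objective}

Let $Q_2$ be a compact convex set in a second finite-dimensional normed space, with a distance-generating function $d_2$ bounded by $D_2>0$. Given a linear operator $\mathcal A$ and a continuous convex function $f_2$, we want to minimize $\phi_0$ on $Q$, where
\[\phi_\mu(x):=\max_{y\in Q_2}\{\la\mathcal A(x),y\ra-f_2(y)-\mu d_2(y)\}.\]
For $\mu>0$, we have $\phi_\mu\le\phi_0\le\phi_\mu+\mu D_2$. By Theorem 1 of \cite{Nes05}, applied with the identity operator, the maximum has a $(1/\mu)$-Lipschitz gradient as a function of $\mathcal A(x)$. Consequently,
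\[\phi_\mu(x+v)\le\phi_\mu(x)+\la\nabla\phi_\mu(x),v\ra+\frac1{2\mu}\|\mathcal A(v)\|_*^2,\]
with the dual norm of the second space. Let $K\succeq0$ satisfy $\|\mathcal A(v)\|_*^2\le\la Kv,v\ra$ for all $v$. Then $\frac1{2\mu}\la Kx,x\ra-\phi_\mu(x)$ lies above its tangents, so $K/\mu$ is a curvature bound for $\phi_\mu$. We take $\mu=\epsilon/(2D_2)$ and apply Alternative 2 with accuracy $\epsilon/2$. By Theorem \ref{thm:main} and Corollary \ref{cor}, it finds an $\epsilon$-solution for $\phi_0$ after
\begin{equation}\label{eq:smooth}
\OO\Big(1+\min\Big\{\frac{\|\mathcal A\|\sqrt{DD_2}}{\epsilon},\ \Big(\frac{\Tr(B^{-1}K)DD_2}{\epsilon^2}\Big)^{1/3}\Big\}\Big)
\end{equation}
evaluations of $\phi_\mu$ and its gradient, where $\|\mathcal A\|:=\max_{\|v\|\le1}\|\mathcal A(v)\|_*$. The first term in the minimum is the order obtained in \cite{Nes05,BB12}. For bilinear games with matrix-vector access, improvements on the order $1/\epsilon$ are due to \cite{KOS25}.

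\subsection{Minimizing the largest eigenvalue}

The test problem of \cite{BB12} asks for a convex combination $\mathcal A(x)=\sum_{i=1}^nx_iA_i$ of symmetric $r\times r$ matrices whose largest eigenvalue is minimal; we assume $n,r\ge2$. Here $Q$ is the simplex with the $1$-norm, and $Q_2$ is the set of positive semidefinite matrices of trace one with the trace norm. The entropy functions give $D=\ln n$ and $D_2=\ln r$ \cite{Nes07}. The spectral norm is at most the Frobenius norm, so we may take $K_{il}=\la A_i,A_l\ra_F$ and $B=I$. The second term in the minimum of (\ref{eq:smooth}) becomes
\[\Big(\ln n\,\ln r\sum_{i=1}^n\|A_i\|_F^2\Big)^{1/3}\epsilon^{-2/3}.\]
It involves a larger norm of the data than the first term, but a smaller power of $1/\epsilon$. The method attains the smaller of the two without being told which one it is.

\appendix
\section{Proof of Theorem \ref{thm:I}}\label{app:A}

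We use two published results. The first is the Pr\'ekopa--Leindler inequality \cite{Pre73}. If $0<\theta<1$ and nonnegative measurable functions on $\R^m$ satisfy $f_3(\theta\zeta+(1-\theta)\zeta')\ge f_1(\zeta)^\theta f_2(\zeta')^{1-\theta}$ for all $\zeta,\zeta'$, then
\[\int f_3\ge\Big(\int f_1\Big)^\theta\Big(\int f_2\Big)^{1-\theta}.\]
It implies that marginals of log-concave densities are log-concave. The second result concerns a real random variable $X$ with a log-concave density, mean $0$, and standard deviation $s$. By Lemmas 5.4, 5.5, and 5.7 of \cite{LV07}, its density is at most $1/s$, and
\begin{equation}\label{eq:LV}
\PP(X\ge0)\ge1/e,\qquad\PP(|X|>as)\le e^{1-a}\quad\forall\ a\ge1.
\end{equation}

Fix $F$ and $W$, and write $z=z(F,W)$. All probabilities refer to $\pi(F,W)$. The objective in (\ref{eq:G}) is strongly convex with modulus $1$ for $\|\cdot\|_W$, so
\begin{equation}\label{eq:growth}
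F(x)+\frac12|W^\top x-\zeta|^2\ge G(\zeta)+\frac12\|x-x(\zeta)\|_W^2\qquad\forall\ x\in Q.
\end{equation}
Adding this inequality for the pairs $(x(\zeta'),\zeta)$ and $(x(\zeta),\zeta')$ shows that $\|x(\zeta)-x(\zeta')\|_W\le|\zeta-\zeta'|$. The function $G$ is convex, as a partial minimum of a jointly convex function. At every $\zeta$, it is touched from above by the quadratic obtained by freezing $x=x(\zeta)$. Hence $G$ is differentiable and
\[-\nabla G(\zeta)=\eta(\zeta):=W^\top x(\zeta)-\zeta.\]
Since $F$ is strongly convex, $G$ grows at least quadratically, while $x(\zeta)$ and $\eta(\zeta)$ grow at most linearly. All integrals below are therefore finite. Integrating the gradient of $e^{-G/\beta}$ over $\R^m$ gives
\begin{equation}\label{eq:mean}
\E\,\eta(\zeta)=0,\qquad\text{that is,}\qquad\E\,\zeta=W^\top z.
\end{equation}

We begin with the cost of a new direction.

\begin{lem}\label{lem:column}
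For every $w\in\R^n$,
\[\psi(F,[W,w])\ge\psi(F,W)-\frac\beta2\ln\big(1+\|w\|_{W,*}^2\big).\]
\end{lem}

\pf Let $\rho:=\|w\|_{W,*}^2$. For $x\in Q$ and $a\in\R$, the triangle and Cauchy--Schwarz inequalities give
\[\big(a-\la w,x(\zeta)\ra\big)^2\le(1+\rho)\big((a-\la w,x\ra)^2+\|x-x(\zeta)\|_W^2\big).\]
By (\ref{eq:growth}), the function $G^+$ associated with $(F,[W,w])$ satisfies
\[G^+(\zeta,a)\ge G(\zeta)+\frac{(a-\la w,x(\zeta)\ra)^2}{2(1+\rho)}.\]
Thus $\int e^{-G^+(\zeta,a)/\beta}da\le\sqrt{2\pi\beta(1+\rho)}\,e^{-G(\zeta)/\beta}$. We conclude by integrating over $\zeta$.
\qed

The distribution of $x(\zeta)$ need not be log-concave, but it is concentrated. The proof adapts an argument of Maurey \cite{Mau91} and of Bobkov and Ledoux \cite{BL00}.

\begin{lem}\label{lem:conc}
Let $p\in\R^n$, $q\in\R^m$, $b:=\|p\|_*^2/\lambda+|q|^2$, and
\[Y(\zeta):=\la p,x(\zeta)-z\ra+\la q,\eta(\zeta)\ra.\]
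Then $\E\,e^{rY/\beta}\le e^{r^2b/(2\beta)}$ for every $r\in\R$.
\end{lem}

\pf If $m=0$, then $Y=0$. Otherwise, take $\zeta,\zeta'\in\R^m$ and $0<\theta<1$, and let $\zeta_\theta:=\theta\zeta+(1-\theta)\zeta'$. Inserting $\theta x(\zeta)+(1-\theta)x(\zeta')$ in (\ref{eq:G}) yields
\[G(\zeta_\theta)\le\theta G(\zeta)+(1-\theta)G(\zeta')-\theta(1-\theta)\Delta,\]
where, by Young's inequality,
\[\Delta:=\frac\lambda2\|x(\zeta)-x(\zeta')\|^2+\frac12|\eta(\zeta)-\eta(\zeta')|^2\ge rY(\zeta)-rY(\zeta')-\frac{r^2b}2.\]
It follows that
\[-G(\zeta_\theta)\ge\theta\Big[-G(\zeta)+(1-\theta)\Big(rY(\zeta)-\frac{r^2b}{2}\Big)\Big]+(1-\theta)\big[-G(\zeta')-\theta rY(\zeta')\big].\]
We divide by $\beta$, exponentiate, and apply the Pr\'ekopa--Leindler inequality:
\[1\ge\Big(\E\,e^{(1-\theta)(rY-r^2b/2)/\beta}\Big)^\theta\Big(\E\,e^{-\theta rY/\beta}\Big)^{1-\theta}.\]
By (\ref{eq:mean}), $\E Y=0$, so the last factor is at least $1$ by Jensen's inequality. The first expectation is therefore at most $1$. Let $\theta\to0$ and use Fatou's lemma.
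\qed

We can now treat the iterations in which the upper bound test succeeds.

\begin{lem}\label{lem:step}
A serious step decreases $\psi$ by at most $3\beta/2$. A null step increases $\psi$ by at least $\beta/200$.
\end{lem}

\pf We drop the index $t$ from all quantities except $x_t$, and put $\delta:=\|\hat x-z\|_W$. We have $f(u)\ge\ell(u)$, $y-x_t=\tau(\hat x-z)$, and $\Gamma_{k+1}\tau^2\le1/400$. As the step is not a norm step,
\[h(\hat x)\ge\Gamma_{k+1}\big(\ell(y)-f(y)\big)\ge-3\Gamma_{k+1}\tau^2\delta^2\ge-\delta^2/128.\]
The optimality condition for $\hat x$ provides a subgradient $\xi$ of $\frac12\|\cdot\|^2$ at $\hat x-z$ such that, with $p:=-\lambda\xi/64$ and $q=W^\top(z-\hat x)/64$,
\[h(x)\ge h(\hat x)+\la p+Wq,x-\hat x\ra\qquad\forall\ x\in Q.\]
Such a subgradient satisfies $\la\xi,\hat x-z\ra=\|\xi\|_*^2=\|\hat x-z\|^2$. Hence $\la p+Wq,z-\hat x\ra=\delta^2/64$, and the number $b$ of Lemma \ref{lem:conc} equals $\delta^2/64^2$. We obtain
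\begin{equation}\label{eq:h}
h(x)\ge\la p+Wq,x-z\ra+32b\qquad\forall\ x\in Q.
\end{equation}

Let $Y$ be as in Lemma \ref{lem:conc}, and set
\[X:=\la q,\zeta-W^\top z\ra,\qquad Z:=Y+63b/2.\]
Then $\la p+Wq,x(\zeta)-z\ra=X+Y$. Young's inequality also gives $\la p+Wq,v\ra+\frac12\|v\|_W^2\ge-b/2$ for all $v$. We add (\ref{eq:growth}) and (\ref{eq:h}), use this with $v=x-x(\zeta)$, and minimize over $x$. The function $\tilde G$ associated with $(F+h,W)$ thus satisfies
\begin{equation}\label{eq:Gt}
\tilde G\ge G+X+Z.
\end{equation}
Lemma \ref{lem:conc} shows that
\begin{equation}\label{eq:Z}
\E\,e^{-rZ/\beta}\le e^{r(r-63)b/(2\beta)}\le1\qquad\forall\ 0\le r\le63.
\end{equation}
By (\ref{eq:mean}), $X$ has mean $0$ and standard deviation $s$. It vanishes if $q=0$, and has a log-concave density otherwise.

Suppose that $s\le\beta/2$. By (\ref{eq:LV}), $2|X|/\beta$ is stochastically dominated by $1$ plus a standard exponential variable. Thus $\E\,e^{3|X|/(2\beta)}\le4e^{3/4}$. H\"older's inequality, (\ref{eq:Gt}), and (\ref{eq:Z}) give
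\[\E\,e^{-(\tilde G-G)/\beta}\le\big(\E\,e^{3|X|/(2\beta)}\big)^{2/3}\big(\E\,e^{-3Z/\beta}\big)^{1/3}\le(4e^{3/4})^{2/3}<e^{3/2}.\]
The change in $\psi$ is $-\beta$ times the logarithm of the left-hand side. This proves the first claim.

Suppose now that $s>\beta/2$. The density of $X$ is at most $2/\beta$, so $\PP(X\ge\beta/12)\ge1/e-1/6>0.2$. Markov's inequality and (\ref{eq:Z}) give $\PP(Z\le-\beta/24)\le e^{-63/24}<0.075$. By (\ref{eq:Gt}), we have $\tilde G\ge G+\beta/24$ with probability at least $1/8$. The function $\bar G$ associated with $(F+\max\{h,0\},W)$ is at least $\max\{G,\tilde G\}$. Therefore
\[\E\,e^{-(\bar G-G)/\beta}\le1-\frac18\big(1-e^{-1/24}\big)\le1-\frac1{200}\le e^{-1/200},\]
which proves the second claim.
\qed

Since $\psi(F_0,W_0)=\min_Q\lambda d=0$, Inequality $(\mathcal I_0)$ is true. Lemma \ref{lem:column} carries $(\mathcal I_t)$ through a norm step, and Lemma \ref{lem:step} carries it through the other steps. Theorem \ref{thm:I} follows by induction.
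\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:B}

We construct a resisting oracle in the tradition of \cite{NY83}. As in \cite{GN15}, the hard function is a smoothed maximum of affine functions. Here each coordinate also hosts a bisection, whose length depends on its eigenvalue.

Assume that $H$ is diagonal, and choose $\lambda>0$ with $S(\lambda)=5N$. This is possible because $S$ is continuous, vanishes at $\lambda_1$, and tends to infinity at $0$. We may assume that the method calls the oracle at exactly $N-1$ points $x_1,\dots,x_{N-1}$ and returns $x_N$. Write $\xi_i(x):=\sqrt{\lambda_i}\,x^{(i)}$ for the rescaled $i$-th coordinate. For $j\ge0$, set
\[\delta:=\frac{7R}{8}\sqrt{\frac\lambda N},\qquad r_j:=8^j\delta,\qquad\alpha_j:=\frac{4^j\delta}{8N},\qquad\mu_j:=2^{j+1}\alpha_j^2=\frac{\alpha_jr_j}{4N}.\]
Every index $i$ with $\lambda_i\ge\lambda$ has a \emph{center} $c_i$, initially $0$, and a \emph{level}, initially $J_i:=\lfloor\log_{64}(\lambda_i/\lambda)\rfloor$. It is \emph{active} while its level is nonnegative. Each round lowers one level by $1$. As $\sum_i(J_i+1)\ge S(\lambda)/\ln64\ge N$, an active index exists in each of the rounds $t=1,\dots,N$.

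In round $t$, define for each active index $i$, with current level $j$ and center $c_i$,
\[\varphi_{t,i}(x):=\alpha_j|\xi_i(x)-c_i|+\frac{\alpha_jr_j}2+(N-t)\mu_j.\]
Select an active $i$ that maximizes $\varphi_{t,i}(x_t)$, let $j$ be its level, and take $\sigma\in\{-1,1\}$ with $\sigma(\xi_i(x_t)-c_i)\ge0$. Put
\[a_t(x):=\alpha_j\sigma(\xi_i(x)-c_i)+\frac{\alpha_jr_j}2+(N-t+1)\mu_j,\qquad\nu_t:=\mu_j.\]
Then replace $c_i$ by $c_i-\sigma r_j$ and lower the level of $i$ to $j-1$. For $t<N$, the oracle answers with the value and the gradient at $x_t$ of
\[f_t(x):=\max\Big\{\sum_{s=1}^t\Big(\omega_sa_s(x)-\frac{\nu_s}2\omega_s^2\Big):\ \omega\ge0,\ \sum_{s=1}^t\omega_s=1\Big\}.\]
The maximizer $\omega$ is unique, so $f_t$ is convex and differentiable with gradient $\sum_s\omega_s\nabla a_s$. We verify three properties of $f:=f_N$.

\medskip\noindent\emph{The answers are those of $f$.} If $i$ is active in round $t+1$ with level $j'$, then
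\begin{equation}\label{eq:mono}
\varphi_{t+1,i}+\mu_{j'}\le\varphi_{t,i}\quad\text{on }\R^n.
\end{equation}
This is an equality if $i$ was not selected in round $t$. Otherwise, let $j=j'+1$ and $c_i$ be its level and center in round $t$. The left-hand side is then at most
\[\alpha_{j-1}\big(|\xi_i-c_i|+r_j\big)+\frac34\alpha_{j-1}r_{j-1}\le\alpha_j|\xi_i-c_i|+\Big(\frac14+\frac3{128}\Big)\alpha_jr_j\le\varphi_{t,i}.\]
Now let $s>t$, and let $i$ be the index selected in round $s$. We have $a_s\le\varphi_{s,i}+\nu_s$. By (\ref{eq:mono}) and the selection rule,
\[a_s(x_t)\le\varphi_{t,i}(x_t)\le a_t(x_t)-\nu_t.\]
Suppose that the maximizer defining $f(x_t)$ had $\omega_s>0$. Shifting weight from $s$ to $t$ would change the objective at the rate $a_t(x_t)-\nu_t\omega_t-a_s(x_t)+\nu_s\omega_s>0$, which is impossible. So $\omega_s=0$ for all $s>t$, and $f$ and $f_t$ have the same value and gradient at $x_t$.

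\medskip\noindent\emph{The matrix $H$ is a curvature bound.} The function
\[\sum_{s=1}^N\frac{a_s(x)^2}{2\nu_s}-f(x)=\min_\omega\sum_{s=1}^N\frac{(a_s(x)-\nu_s\omega_s)^2}{2\nu_s},\]
where $\omega$ ranges over the simplex, is convex as a partial minimum of a jointly convex function. The Hessian of the first sum is diagonal. Each index is selected at most once per level, so the $i$-th diagonal entry is at most $\lambda_i\sum_{j\ge0}\alpha_j^2/\mu_j=\lambda_i$. Hence $\frac12\la Hx,x\ra-f(x)$ is convex on $\R^n$.

\medskip\noindent\emph{The error is large.} Let $\bar x$ satisfy $\xi_i(\bar x)=c_i$ for the final centers, with all other coordinates zero. We have
\[|c_i|\le\frac87r_{J_i}\le\frac87\delta\sqrt{\lambda_i/\lambda},\]
so every coordinate of $\bar x$ is at most $R/\sqrt N$ in absolute value. At most $N$ of them are nonzero, so $\bar x\in Q$. After a selection at level $j$, the later moves of the same center add up to at most $r_j/7$. The corresponding affine function therefore satisfies
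\[a_t(\bar x)\le\alpha_jr_j\Big(-\frac67+\frac12+\frac14\Big)<0.\]
Thus $f^*\le f(\bar x)\le0$. On the other hand,
\[f(x_N)\ge a_N(x_N)-\frac{\nu_N}2\ge\frac{\alpha_0r_0}2=\frac{49\lambda R^2}{1024N^2}\ge\frac{\lambda D}{16N^2}.\]

\medskip
Since $x_N$ is an $\epsilon$-solution, we get $\sqrt{\lambda D/\epsilon}\le4N$. Hence $\CC(\epsilon)\le4N+S(\lambda)=9N$.
\qed

\end{document}
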